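\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The Time Scale as Unknown]{Isoperimetric and Inverse Eigenvalue Problems\\
with the Time Scale as Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the equation $y^{\Delta^2}+(q+\lambda)y^\sigma=0$ on arbitrary
compact time scales $\T$ with at least three points. For $q=0$ and every $k$,
we find the unique time scale with given endpoints that minimizes the $k$th
Dirichlet eigenvalue. This gives the best constants, over all time scales, in
the inequalities of Wirtinger and Dido. For real continuous $q$, we find the
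exact order of the remainder in Weyl's law whenever $\T$ has infinitely many
gaps, and we prove that two spectra and the endpoints determine both $\T$ and
the potential on $\T^{\kappa^2}$. One spectrum does not even determine whether
$\T$ is countable.
\end{abstract}

\maketitle


\section{Introduction}

Hilger's calculus \cite{Hilger,BP} makes it possible to pose a differential
problem on any closed set $\T\subset\R$, and Bohner \cite{Bohner} brought the
calculus of variations into this setting. Ferreira and Torres \cite{FT} proved
the multiplier rule for isoperimetric problems on time scales and applied it
to two examples. One is Dido's problem. The other is a quadratic problem whose
multipliers are the eigenvalues $\lambda_1<\lambda_2<\cdots$ of
\begin{gather}
y^{\Delta^2}(t)+(q(t)+\lambda)y^\sigma(t)=0, \label{SL}\\
y(a)=y(b)=0. \label{D}
\end{gather}
The rule and its later extensions (see, e.g., \cite{AT,MT}) read the same on
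every time scale, and they leave open how the solution depends on $\T$. Here
we let $\T$ range over all compact time scales with at least three points. We
ask which of them is optimal, how $\T$ governs the growth of the eigenvalues,
and whether $\T$ can be recovered from them.

For the first question, let $q=0$. The Lyapunov inequality of \cite{BCR} gives
$\lambda_1\ge4/(b-a)^2$, and the same constant appears in the recent
\cite[Theorem~3.10]{BCC}. Related inequalities of Wirtinger type are found in
\cite{Hilscher,ABOS}. Since \eqref{SL} describes a string with a mass measure
(cf. \cite{ET}), Krein's inequality \cite{Krein} gives more generally
$(b-a)\sqrt{\lambda_k}\ge2k$. Krein's extremal strings do not come from time
scales. We show that the true minimum of $(b-a)\sqrt{\lambda_k}$ is
$$
2(k-1)+\sqrt2+\arctan\sqrt2 ,
$$
and that exactly one time scale with endpoints $a,b$ attains it
(Theorem~\ref{T1}). It contains both intervals and isolated points, so neither
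the continuous nor the discrete theory can find it. The number
$\sqrt2+\arctan\sqrt2$ also replaces $\pi$ in Dido's inequality.

For the second question, Amster, De N\'apoli and Pinasco \cite{ADP1} bounded
the eigenvalue counting function from above in terms of the Minkowski
dimension and content of $\T$. They obtained matching lower bounds for special
families of time scales \cite{ADP1,ADP2}. The leading term of Weyl's law is a
case of Krein's formula for strings \cite{KK}, and growth exponents of general
strings are studied in \cite{KN}. We bound the \emph{remainder} in Weyl's law
from both sides. When there are infinitely many gaps the two bounds have the
same order. For $q=0$, both are asymptotically best possible for any
prescribed infinite sequence of gaps and any prescribed positive measure
(Theorem~\ref{T2}).

For the third question, Borg's theorem \cite{Borg} says that two spectra
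determine the potential on an interval. It has been extended to time scales
that are known in advance and consist of finitely many intervals and points
\cite{Yurko,BKY,Kuz1,Kuz2}; in \cite{BKY} the potential may be complex.
Buterin, Kuznetsova and Yurko \cite{BKY} point out that inverse spectral
theory on general closed sets is missing, apart from an Ambarzumyan-type
theorem \cite{Ozkan}. We prove Borg's theorem for real continuous potentials
with no assumption on the structure of $\T$. Moreover, $\T$ need not be known:
its endpoints and the two spectra determine it as well (Theorem~\ref{T3}).
With one spectrum this fails badly, even for $q=0$ (Theorem~\ref{T4}).

Section~\ref{sec:prel} fixes the notation, recalls Krein's uniqueness theorem
and derives a phase equation in which $\T$ enters only through its distance
function. The four theorems are stated and proved in Section~\ref{sec:main}.


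\section{Time scales, strings and preliminaries}
\label{sec:prel}

We use the notation of \cite{BP}: $\sigma$ and $\rho$ are the jump operators,
$y^\sigma=y\circ\sigma$, and $\T^\kappa$ is $\T$ with its maximum removed if
that point is left-scattered. From now on, every time scale is compact and has
at least three points. We write $a=\min\T$ and $b=\max\T$, and $|\T|$ is the
Lebesgue measure of $\T$. Intervals are always real intervals. A \emph{gap} is
a component $(l,r)$ of $[a,b]\setminus\T$, and the lengths of the gaps are
denoted by $h_j$. For rd-continuous $f$ and $s<t$ in $\T$ one has \cite{CV}
\begin{equation}\label{int}
\int_s^t f(\tau)\Delta\tau=\int_{\T\cap[s,t]}f(\tau)\,d\tau
+\sum_{(l,r)\subset(s,t)}(r-l)f(l),
\end{equation}
where the sum is over gaps.

The potential $q:\T\to\R$ is continuous, and $\|q\|=\max|q|$. Equation
\eqref{SL} is understood as the system
\begin{equation}\label{sys}
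y^\Delta=v,\qquad v^\Delta=-(q+\lambda)y^\sigma\qquad\text{on }\T^\kappa,
\end{equation}
whose initial value problem is uniquely solvable \cite[Chapter~5]{BP}. If $b$
is left-scattered, the second equation at $\rho(b)$ merely defines $v(b)$.
Thus only the values of $q$ on $\T^{\kappa^2}=(\T^\kappa)^\kappa$ affect $y$.
The eigenvalues of \eqref{SL}--\eqref{D} are real and simple \cite{ABW}. They
form the \emph{Dirichlet spectrum}, and $N_q(\lambda)$ is the number of them
in $(-\infty,\lambda]$. The eigenvalues of \eqref{SL} with
$y^\Delta(a)=y(b)=0$ form the \emph{mixed spectrum}.

We shall need the following form of Krein's uniqueness theorem.

\begin{lemma}[Krein; see \cite{KK,DM}]\label{krein}
A finite positive Borel measure $M$ on $(0,1)$ is determined by the two
spectra of the equation $-w''=zwM$ under the boundary conditions
$w(0)=w(1)=0$ and $w'(0+)=w(1)=0$.
\end{lemma}

The theorem is often stated as follows. If $w_1$ and $w_2$ are the solutions
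with initial data $(0,1)$ and $(1,0)$, then $w_1(1,z)/w_2(1,z)$ determines
$M$. This implies the form above, because numerator and denominator are entire
functions of order at most $1/2$, have simple zeros and equal $1$ at $z=0$.
They are therefore determined by their zeros.

Let $d(t)=\operatorname{dist}(t,\T)$. Then $d'=0$ almost everywhere on $\T$,
$d'=1$ on the left half of each gap, and $d'=-1$ on the right half. For
$\omega>0$ we define the \emph{phase} $\theta=\theta(\cdot\,;\omega)$ as the
absolutely continuous solution on $[a,b]$ of
\begin{equation}\label{phase}
\theta'=\omega\,(1+d'\cos2\theta),\qquad\theta(a)=0.
\end{equation}
The next proof uses Pr\"ufer's method, together with Atkinson's device of
writing a recurrence as a differential system whose coefficients vanish
alternately \cite[Chapter~8]{Atkinson}. For another Pr\"ufer transformation on
time scales, see \cite{Kong}.

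\begin{lemma}\label{prufer}
If $q=0$, all Dirichlet eigenvalues are positive, $\lambda_k=\omega^2$ if and
only if $\theta(b;\omega)=k\pi$, and
$N_0(\omega^2)=\lfloor\theta(b;\omega)/\pi\rfloor$. For general $q$,
\begin{equation}\label{compare}
N_0(\lambda-\|q\|)\le N_q(\lambda)\le N_0(\lambda+\|q\|).
\end{equation}
\end{lemma}

\begin{proof}
Extend $q$ to each gap $(l,r)$ by the value $q(l)$, and consider on $[a,b]$
the ordinary differential system
\begin{equation}\label{ode}
y'=(1+d')v,\qquad v'=-(1-d')(q+\lambda)y.
\end{equation}
On the left half of a gap, $v$ is constant and $y$ changes by $(r-l)v(l)$. On
the right half, $y$ is constant and $v$ changes by $-(r-l)(q(l)+\lambda)y(r)$.
By \eqref{int} and uniqueness, the solutions of \eqref{sys} are exactly the
restrictions to $\T$ of the solutions of \eqref{ode}.

Take $y(a)=0$, $v(a)=1$, and let $\psi$ be the continuous argument of $v+iy$
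with $\psi(a)=0$. Then
\begin{equation}\label{psi}
\psi'=(1+d')\cos^2\psi+(1-d')(q+\lambda)\sin^2\psi .
\end{equation}
From $(v\,\partial_\lambda y-y\,\partial_\lambda v)'=(1-d')y^2$ we get
$$
\bigl(y(b)^2+v(b)^2\bigr)\,\partial_\lambda\psi(b)=\int_a^b(1-d')y^2\,dt .
$$
The integral is positive. Indeed, if it vanished, then $v\equiv1$ and
$y=t-a+d>0$ on $(a,b]$, which is incompatible with $\int_a^b(1-d')\,dt=b-a$.
So $\psi(b)$ is continuous and strictly increasing in $\lambda$.

For $\lambda\le-\|q\|$ the coefficients of \eqref{ode} are nonnegative. Hence
$v\ge1$, $y(b)>0$ and $0<\psi(b)<\pi/2$. It follows that $\lambda_k$ is
characterized by $\psi(b)=k\pi$, and that
$N_q(\lambda)=\lfloor\psi(b)/\pi\rfloor$. The comparison theorem for
\eqref{psi} gives \eqref{compare}. Finally, for $q=0$ and $\lambda=\omega^2$,
the argument of $v+i\omega y$ satisfies \eqref{phase}. It takes each value
$k\pi$ at the same points as $\psi$.
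\end{proof}

We keep in mind that $\theta=\arg(v+i\omega y)$ and $0\le\theta'\le2\omega$.
Since $\theta'=\omega$ almost everywhere on $\T$, for $s<t$ in $\T$ we have
\begin{equation}\label{sum}
\theta(t)-\theta(s)=\omega\,|\T\cap[s,t]|
+\sum_{(l,r)\subset(s,t)}\bigl(\theta(r)-\theta(l)\bigr).
\end{equation}
Our last lemma describes the contribution of one gap. Put
$$
\Phi_-(x)=2\arctan(x+1)-\frac\pi2,\qquad
\Phi_+(x)=2\arctan(x-1)+\frac\pi2 .
$$
Both functions are asymptotic to $x$ as $x\to0$. On $[0,\infty)$ the function
$\Phi_-$ is increasing and concave with $\Phi_-(1)>1/2$, and
$\Phi_+(x)\le\min\{2x,3\pi/2\}$. Thus
\begin{equation}\label{Phi}
\Phi_-(x)\ge\tfrac12\min\{1,x\},\qquad\Phi_+(x)\le5\min\{1,x\}.
\end{equation}

\begin{lemma}\label{gap}
Let $(l,r)$ be a gap, $x=\omega(r-l)$, $\delta=\theta(r)-\theta(l)$, and let
$\phi$ be the value of $\theta$ at the midpoint.
\begin{enumerate}
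\item[(i)] On the closed left half of the gap, either $\cos\theta\equiv0$, or
$\cos\theta$ has no zero and $\tan\phi=\tan\theta(l)+x$. On the closed right
half, either $\sin\theta\equiv0$, or $\sin\theta$ has no zero and
$\cot\theta(r)=\cot\phi-x$.
\item[(ii)] $\Phi_-(x)\le\delta\le\Phi_+(x)$, and $\delta=\Phi_\pm(x)$ if
$\phi\equiv\pm\pi/4\pmod\pi$.
\item[(iii)] If $\theta([l,r])\subset[j\pi+\pi/2,(j+1)\pi]$ for an integer
$j$, then $\delta<x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the behavior of \eqref{ode} on the two halves.

For (ii), rescale the solution so that $v+i\omega y=e^{i\phi}$ at the
midpoint. The values of $v+i\omega y$ at $l$ and $r$ are then
$z_l=e^{i\phi}-ix\cos\phi$ and $z_r=e^{i\phi}-x\sin\phi$. For fixed $x$,
equation \eqref{phase} shows that $\delta$ is a smooth $\pi$-periodic function
of $\phi$. It is an argument of
$$
Z=z_r\overline{z_l}=1+ix-\bigl(x+\tfrac i2x^2\bigr)\sin2\phi\ne0 .
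$$
Hence
$$
\partial_\phi\delta=\frac{\operatorname{Im}(\overline Z\,\partial_\phi Z)}{|Z|^2}
=\frac{x^2\cos2\phi}{|Z|^2},
$$
so $\delta$ is largest at $\phi=\pi/4$ and smallest at $\phi=-\pi/4$. At these
points (i) gives $\tan\theta(l)=\cot\theta(r)=\pm1-x$, and therefore
$\delta=\Phi_\pm(x)$.

For (iii), note that $\delta-x=\omega\int_l^rd'\cos2\theta\,dt$. Under the
hypothesis, $\cos2\theta$ is nondecreasing on $[l,r]$. It is not constant,
because $\delta>0$. So its integral over the left half is smaller than its
integral over the right half.
\end{proof}

In particular, by \eqref{sum}, the phase is strictly increasing on $\T$.


\section{Main results}
\label{sec:main}

The optimal time scales are found in \S\ref{sub:iso}. The growth of the
eigenvalues is the subject of \S\ref{sub:weyl}, and the recovery of $\T$ and
$q$ is the subject of \S\ref{sub:inv}.


\subsection{Isoperimetric problems}
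\label{sub:iso}

Let
$$
\gamma=\sqrt2+\arctan\sqrt2=2.3695\ldots,\qquad c=\gamma-\frac\pi4,
$$
and for $k\ge1$ define
$$
\T_k=\{0\}\cup[\sqrt2,c]\cup\{c+2j:1\le j\le k-2\}
\cup[c+2k-2,\gamma+2k-2].
$$
In particular, $\T_1=\{0\}\cup[\sqrt2,\gamma]$.

\begin{theorem}\label{T1}
Let $q=0$ and $k\ge1$. On every time scale with at least $k$ Dirichlet
eigenvalues,
\begin{equation}\label{FK}
(b-a)\sqrt{\lambda_k}\ge\gamma+2(k-1).
\end{equation}
Equality holds if and only if $\T$ is the image of $\T_k$ under an increasing
affine map.
\end{theorem}

\begin{proof}
After a translation and a dilation we may assume that $a=0$ and
$\lambda_k=1$. We take $\omega=1$, so that $\theta(b)=k\pi$. We shall cut
$[0,b]$ into pieces and bound, on each, the amount by which the increase of
$\theta$ exceeds the length. Put
\begin{align*}
s_j&=\max\{t\in\T:\theta(t)\le j\pi\},&&0\le j\le k,\\
t_j&=\min\{t\in\T:\theta(t)\ge j\pi+\pi/2\},&&0\le j<k.
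\end{align*}
Then $s_0=0$ and $s_k=b$. We claim that, for $j<k$,
\begin{equation}\label{range}
j\pi-\frac\pi2<\theta(s_j)\le j\pi,\qquad
j\pi+\frac\pi2\le\theta(t_j)<(j+1)\pi .
\end{equation}
If $s_j$ is right-dense, then $\theta(s_j)=j\pi$. Otherwise there is a gap
$(s_j,r)$ with $\theta(r)>j\pi$, and Lemma~\ref{gap}(i) gives first
$\phi>j\pi$ and then $\theta(s_j)>j\pi-\pi/2$. Likewise, if $t_j$ is
left-dense, then $\theta(t_j)=j\pi+\pi/2$. Otherwise there is a gap $(l,t_j)$
with $\theta(l)<j\pi+\pi/2$, so that $\phi<j\pi+\pi/2$ and
$\theta(t_j)<(j+1)\pi$. This proves \eqref{range}. Consequently
$$
0=s_0<t_0\le s_1<t_1\le\cdots<t_{k-1}\le s_k=b .
$$

On $[t_j,s_{j+1}]$, Lemma~\ref{gap}(iii) and \eqref{sum} give
\begin{equation}\label{fall}
\theta(s_{j+1})-\theta(t_j)\le s_{j+1}-t_j,
\end{equation}
with equality only if $[t_j,s_{j+1}]\subset\T$.

Now consider $[s,t]=[s_j,t_j]$, and let $X=t-s$. Multiply the solution $(y,v)$
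by $(-1)^j$. By \eqref{range}, we then have $v>0$ on $\T\cap[s,t)$ and $y>0$
on $\T\cap(s,t]$. By \eqref{sys} and \eqref{int}, $y$ is strictly increasing
and $v$ is strictly decreasing on $\T\cap[s,t]$. Therefore
$$
y(t)-y(s)=\int_s^tv\,\Delta\tau\le Xv(s),\qquad
v(s)-v(t)=\int_s^ty^\sigma\Delta\tau\le Xy(t),
$$
and the first inequality is strict unless $(s,t)$ is a gap. In terms of
$$
\alpha=-\frac{y(s)}{v(s)}\ge0,\qquad
\beta=-\frac{v(t)}{y(t)}\ge0,\qquad w=\frac{y(t)}{v(s)}>0,
$$
these inequalities read
\begin{equation}\label{abw}
\alpha+w\le X,\qquad\beta+\frac1w\le X .
\end{equation}
By \eqref{range}, the excess on this piece is
$$
E_j:=\theta(t)-\theta(s)-X=\frac\pi2+\arctan\alpha+\arctan\beta-X .
$$

Let $j\ge1$. Adding the inequalities \eqref{abw} gives
$X\ge1+(\alpha+\beta)/2$. On $[0,\infty)$ the function $\arctan z-z/2$ attains
its maximum $\pi/4-1/2$ only at $z=1$. Thus
\begin{equation}\label{Ej}
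E_j\le\pi-2 .
\end{equation}
If equality holds, then $\alpha=\beta=w=1$ and $(s,t)$ is a gap of length $2$.

Let $j=0$. Then $\alpha=0$, and \eqref{abw} gives
$\beta\le X-1/w\le X-1/X$. Hence $E_0\le F(X)$, where
$$
F(X)=\frac\pi2+\arctan\Bigl(X-\frac1X\Bigr)-X,\qquad
F'(X)=\frac{X^2(2-X^2)}{X^4-X^2+1}.
$$
Therefore
\begin{equation}\label{E0}
E_0\le F(\sqrt2)=\pi-\gamma .
\end{equation}
If equality holds, then $w=X=\sqrt2$, the interval $(0,\sqrt2)$ is a gap, and
$\theta(t_0)=\pi-\arctan\sqrt2$.

Adding \eqref{fall}, \eqref{Ej} and \eqref{E0} over all pieces, we obtain
$$
k\pi-b\le\pi-\gamma+(k-1)(\pi-2),
$$
which is \eqref{FK}.

Suppose that equality holds. Then the gaps of $\T$ are exactly the intervals
$(s_j,t_j)$, with lengths $\sqrt2,2,\ldots,2$. For $k=1$ this says that
$\T=\T_1$. For $k\ge2$ we also have $\theta(s_j)=j\pi-\pi/4$ and
$\theta(t_j)=j\pi+3\pi/4$ for $1\le j<k$. Equality in \eqref{fall} now gives
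$s_1=c$, $s_{j+1}=t_j$ for $1\le j\le k-2$, and $b-t_{k-1}=\pi/4$. Hence
$\T=\T_k$.

Conversely, take $\T=\T_k$ and $\omega=1$. By Lemma~\ref{gap}(ii), each gap
increases the phase by a number in $(0,3\pi/2)$. The first gap sends
$(y,v)=(0,1)$ to $(\sqrt2,-1)$, so $\theta(\sqrt2)=\pi-\arctan\sqrt2$ and
$\theta(c)=3\pi/4$. A gap of length $2$ sends $(1,-1)$ to $(-1,1)$, so each of
the $k-1$ remaining gaps adds $\pi$. The last interval adds $\pi/4$. Thus
$\theta(b)=k\pi$, that is, $\lambda_k=1$.
\end{proof}

The case $k=1$ gives the sharp bounds for both examples of \cite{FT}, the
quadratic one being taken with $q=0$. To pass from one to the other we follow
Hurwitz \cite{Hurwitz} and parametrize by arc length. This changes the time
scale, so the argument needs an inequality that holds on all of them.

\begin{corollary}\label{dido}
On every time scale, every $y\in C^1_{\mathrm{rd}}$ with $y(a)=y(b)=0$
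satisfies
\begin{align}
\int_a^b(y^\sigma)^2\Delta t
&\le\frac{(b-a)^2}{\gamma^2}\int_a^b(y^\Delta)^2\Delta t,\label{wirt}\\
\int_a^by^\sigma\Delta t
&\le\frac1{2\gamma}\left(\int_a^b\sqrt{1+(y^\Delta)^2}\,\Delta t\right)^2.
\label{didoineq}
\end{align}
Neither inequality remains true for all time scales if $\gamma$ is increased.
\end{corollary}

\begin{proof}
Let $0<\omega<\gamma/(b-a)$. By Theorem~\ref{T1} and Lemma~\ref{prufer},
$\theta(b;\omega)<\pi$. So the solution of the differential equation in
\eqref{phase} with a small positive initial value stays in $(0,\pi)$. It
corresponds to a solution $(f,v)$ of \eqref{sys}, with $q=0$ and
$\lambda=\omega^2$, such that $f>0$. The product rule gives Picone's identity
$$
(y^\Delta)^2-\omega^2(y^\sigma)^2
=\bigl(y^2v/f\bigr)^\Delta+ff^\sigma\bigl((y/f)^\Delta\bigr)^2 .
$$
Integrating and letting $\omega\to\gamma/(b-a)$ proves \eqref{wirt}. The first
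eigenfunction on $\T_1$ gives equality.

Now put $n=\sqrt{1+(y^\Delta)^2}$, $s(t)=\int_a^tn\,\Delta\tau$, $\ell=s(b)$
and $\omega=\gamma/\ell$. Apply \eqref{wirt} to $y\circ s^{-1}$ on the time
scale $s(\T)$, whose endpoints are $0$ and $\ell$. By the chain and
substitution rules \cite[\S1.5]{BP}, this gives
$\omega^2\int_a^b(y^\sigma)^2n\,\Delta t\le\int_a^b(y^\Delta)^2n^{-1}\Delta t$.
Hence
$$
2\omega\int_a^by^\sigma\Delta t
\le\int_a^b\Bigl(\omega^2(y^\sigma)^2n+\frac1n\Bigr)\Delta t
\le\int_a^b\frac{(y^\Delta)^2+1}{n}\,\Delta t=\ell,
$$
which is \eqref{didoineq}.

For sharpness, take
$\T=\{-1/\sqrt3\}\cup[1/\sqrt3,1-\varepsilon]\cup\{1\}$, with $y(a)=0$ and
$y(t)=\sqrt{1-t^2}$ at the other points. As $\varepsilon\to0$,
$$
\ell\to\sqrt2+\arctan\sqrt2=\gamma,\qquad
\int_a^by^\sigma\Delta t\to
\frac{2\sqrt2}3+\frac{\arctan\sqrt2}2-\frac{\sqrt2}6=\frac\gamma2 .
$$
So the ratio of the two sides of \eqref{didoineq} tends to $1$.
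\end{proof}


\subsection{Distribution of the eigenvalues}
\label{sub:weyl}

Write the remainder in Weyl's law as
$$
R_q(\omega)=\pi N_q(\omega^2)-\omega|\T|,
$$
and set
$$
S_\pm(\omega)=\sum_j\Phi_\pm(\omega h_j),\qquad
G(\omega)=\sum_j\min\{1,\omega h_j\}.
$$
The function $G$ has a geometric meaning: the $1/(2\omega)$-neighborhood of
$\T$ in $\R$ has measure $|\T|+(G(\omega)+1)/\omega$. In particular,
$G(\omega)=o(\omega)$ as $\omega\to\infty$.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(i)] For every time scale and every $\omega>0$,
$$
S_-(\omega)-\pi<R_0(\omega)\le S_+(\omega).
$$
\item[(ii)] If $\T$ has infinitely many gaps and $q$ is real and continuous,
then for all sufficiently large $\omega$,
$$
\tfrac13G(\omega)\le R_q(\omega)\le6\,G(\omega).
$$
\item[(iii)] Let $L>0$, and let $(h_j)_{j\ge1}$ be a summable sequence of
positive numbers. There is a time scale of measure $L$, with exactly these gap
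lengths, for which
$$
\liminf_{\omega\to\infty}\frac{R_0(\omega)}{S_-(\omega)}
=\limsup_{\omega\to\infty}\frac{R_0(\omega)}{S_+(\omega)}=1 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{sum} and Lemma~\ref{gap}(ii),
$S_-(\omega)\le\theta(b;\omega)-\omega|\T|\le S_+(\omega)$. Part (i) now
follows from Lemma~\ref{prufer}.

Under the hypothesis of (ii), $G(\omega)\to\infty$. Since $G$ is nondecreasing
and $G(\omega)/\omega$ is nonincreasing, replacing $\omega$ by
$\sqrt{\omega^2\pm\|q\|}=\omega+o(1)$ multiplies $G(\omega)$ by $1+o(1)$. So
(ii) follows from (i), \eqref{compare} and \eqref{Phi}.

For (iii), order the sequence so that $h_1\ge h_2\ge\cdots$. Then $jh_j\to0$.
We build $\T$ from left to right in blocks. Block $n$ consists of intervals of
total length $L_n=2^{-n}L$, separated by the gaps with indices
$J_{n-1}<j\le J_n$, where $J_0=0$. We use the sign $+$ for even $n$ and the
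sign $-$ for odd $n$.

Suppose that the first $n-1$ blocks have been built. Choose $\omega_n\ge n$ so
large that $J_n:=\lfloor L_n\omega_n/(2\pi)\rfloor$ satisfies
$$
J_n>J_{n-1},\qquad\omega_nh_{J_n}\le\frac1n,\qquad
J_{n-1}+1\le\frac{S_-(\omega_n)}n .
$$
This is possible because $jh_j\to0$ and $S_-(\omega)\to\infty$. The phase at a
point of $\T$ depends only on the part of $\T$ to its left, and it grows at
the rate $\omega_n$ along intervals. We can therefore precede each gap of
block $n$ by an interval of length in $(0,\pi/\omega_n]$, chosen so that this
gap has $\phi\equiv\pm\pi/4\pmod\pi$ at the frequency $\omega_n$. These
intervals have total length at most $L_n/2$. We end the block with one more
interval, which brings the total to $L_n$.

Let $\T$ be the closure of the union of the blocks, and apply
Lemma~\ref{gap}(ii) at the frequency $\omega_n$. Each gap of block $n$
contributes exactly $\Phi_\pm(\omega_nh_j)$ to \eqref{sum}. For each of the
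$J_{n-1}$ earlier gaps, the contribution differs from
$\Phi_\pm(\omega_nh_j)$ by at most $5$. Each later gap has
$\omega_nh_j\le1/n$, so it contributes $(1+o(1))\Phi_\pm(\omega_nh_j)$,
uniformly in $j$. Hence $R_0(\omega_n)/S_\pm(\omega_n)\to1$. Together with
(i), this proves (iii).
\end{proof}

\begin{remark}
Even when $q$ is unknown, the Dirichlet spectrum determines $|\T|$, and it
tells whether $\T$ has finitely many gaps, since this happens exactly when
$R_q$ is bounded. If $\T$ is infinite and $|\T|=0$, then for large $\omega$
the number $N_q(\omega^2)$ is comparable to the number of intervals of length
$1/\omega$ needed to cover $\T$. The upper and lower limits of
$\log N_q(\omega^2)/\log\omega$ are then the upper and lower Minkowski
dimensions of $\T$. This supplies, for all such sets, the lower bound that
complements the upper bound of \cite{ADP1}.
\end{remark}

\begin{example}
Let $h_j=j^{-1/D}$ with $0<D<1$. Comparing the sums with integrals gives
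$$
S_\pm(\omega)\sim\omega^D\int_0^\infty\Phi_\pm(s^{-1/D})\,ds ,
$$
and the two integrals are different. On the time scale of
Theorem~\ref{T2}(iii), $R_0(\omega)/\omega^D$ therefore has no limit. By
contrast, the ordinary Dirichlet Laplacian on the union of the same gaps obeys
a two-term Weyl law, by a theorem of Lapidus and Pomerance \cite{LP}.
\end{example}


\subsection{Inverse Sturm-Liouville problems}
\label{sub:inv}

Spectral data generally determine a Sturm-Liouville equation only up to a
Liouville transformation (see, e.g., \cite{BBW}). On a time scale, each gap
acts both as a length and as a mass. The next proof shows that this double
role forces the transformation to be the identity, except possibly on the last
gap.

\begin{theorem}\label{T3}
Let $\T$ and $\tilde\T$ be time scales with the same minimum $a$ and with
maxima $b$ and $\tilde b$. Let $q$ and $\tilde q$ be real continuous
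potentials on them. Suppose that the two Dirichlet spectra coincide and that
the two mixed spectra coincide. Then $\T^\kappa=\tilde\T^\kappa$.

If in addition $b=\tilde b$, or if $\T$ does not end with three isolated
points, then
$$
\T=\tilde\T\qquad\text{and}\qquad q=\tilde q\ \text{ on }\T^{\kappa^2}.
$$
\end{theorem}

\begin{proof}
We first reduce both problems to the same string. Let $m$ be Lebesgue measure
on $\T$ plus, for each gap $(l,r)$, an atom of mass $r-l$ at $r$. Then
\begin{equation}\label{m}
m((s,t])=t-s\qquad\text{for all $s<t$ in $\T$},
\end{equation}
and the support of $m$ within $(a,b)$ is $\T\cap(a,b)$. In this proof,
solutions are extended \emph{affinely} across the gaps. By \eqref{int}, the
right derivative of a solution of \eqref{SL} is then
$$
y'(t+)=y^\Delta(a)-\int_{(a,t]}(q\circ\rho+\lambda)\,y\,dm,\qquad a\le t<b .
$$
So \eqref{SL} is the equation $-y''=(q\circ\rho+\lambda)ym$ on $(a,b)$, as in
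\cite{ET}.

Fix $\lambda_*=-\max\{\|q\|,\|\tilde q\|\}$. Let $f$ be a solution for
$\lambda=\lambda_*$ with $f(a)>0$ and $f^\Delta(a)=0$. Since
$q+\lambda_*\le0$, we have $f>0$ and $f^\Delta\ge0$. Normalize $f$ so that
$$
\xi(t)=\int_a^t\frac{d\tau}{f(\tau)^2}
$$
maps $[a,b]$ onto $[0,1]$. Let $M$ be the image under $\xi$ of the measure
$f^2m$ on $(a,b)$. For a solution $y$, define $w$ by $w\circ\xi=y/f$. Then
$w'\circ\xi=fy'-f'y$, and in the sense of measures
$$
(fy'-f'y)'=fy''-yf''=-(\lambda-\lambda_*)\,(w\circ\xi)\,f^2m .
$$
Thus $y\mapsto w$ is an isomorphism onto the two-dimensional space of
solutions of $-w''=(\lambda-\lambda_*)wM$. As $w'(0+)=f(a)y^\Delta(a)$, it
carries our two pairs of boundary conditions to those of Lemma~\ref{krein}.
Define $\tilde m,\tilde f,\tilde\xi,\tilde M$ in the same way. By
Lemma~\ref{krein}, $M=\tilde M$.

Put
$$
\eta=\tilde\xi^{-1}\circ\xi,\qquad g=\frac{\tilde f\circ\eta}{f}.
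$$
The function $g$ is positive and continuous on $[a,b]$, and $\eta'=g^2$. Since
$M$ and $\tilde M$ have the same support, $\eta$ maps $\T$ onto $\tilde\T$,
and hence gaps onto gaps. The equality $M=\tilde M$ also says that
$\tilde m(\eta(B))=\int_Bg^{-2}dm$ for Borel sets $B\subset(a,b)$. Using
\eqref{m} for $\tilde\T$, we obtain
\begin{equation}\label{double}
\int_s^tg^2\,d\tau=\eta(t)-\eta(s)=\int_{(s,t]}g^{-2}\,dm
\qquad\text{for $s<t$ in $\T\setminus\{b\}$}.
\end{equation}

We claim that $g=1$ on $\T^\kappa$. First let $t_0$ be an accumulation point
of $\T$. Divide \eqref{double} by $t-s=m((s,t])$ and let $s,t\to t_0$. This
gives $g(t_0)^2=g(t_0)^{-2}$, so $g(t_0)=1$.

Next let $(l,r)$ be a gap. Since $f$ is affine there,
\begin{equation}\label{xigap}
\xi(r)-\xi(l)=\frac{r-l}{f(l)f(r)} .
\end{equation}
Comparing with the same formula for $\tilde\xi$, we find that
$\eta(r)-\eta(l)=(r-l)g(l)g(r)$. If $r<b$, then \eqref{double} shows that this
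number also equals $(r-l)g(r)^{-2}$. Hence
\begin{equation}\label{three}
\log g(l)=-3\log g(r)\qquad\text{for every gap $(l,r)$ with $r<b$}.
\end{equation}
If $a$ is isolated, then $\sigma(a)<b$, and $f$ and $\tilde f$ are constant on
their first gaps. Thus $g(a)=g(\sigma(a))$, and \eqref{three} gives $g(a)=1$.
So $g(a)=1$ in all cases.

Now let $|\log g|$ attain its maximum over the compact set $\T^\kappa$ at
$t_*$, and suppose that this maximum is positive. Then $t_*$ is an isolated
point of $\T$ and $t_*\ne a$. Also $t_*\ne b$, since an isolated maximum does
not belong to $\T^\kappa$. By \eqref{three},
$|\log g(\rho(t_*))|=3|\log g(t_*)|$, contrary to maximality. The claim is
proved.

Taking $s=a$ in \eqref{double}, we get $\eta(t)=t$ on $\T\setminus\{b\}$, and
by continuity on $\T^\kappa$. Therefore $\T^\kappa=\tilde\T^\kappa$, and
$f=\tilde f$ on $[a,\rho(b)]$.

Suppose that $b=\tilde b$. Then $\T=\tilde\T$. If $b$ is left-scattered,
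\eqref{xigap} for the last gap gives $f(b)=\tilde f(b)$. So $f=\tilde f$ on
$\T$ in either case. The formula
\begin{equation}\label{q}
q(t)=-\lambda_*-\frac{f^{\Delta^2}(t)}{f^\sigma(t)}
\end{equation}
shows that $q=\tilde q$ on $\{t\in\T:\sigma(t)<b\}$, and hence on its closure,
which is $\T^{\kappa^2}$.

It remains to prove that $b=\tilde b$ when $\T$ does not end with three
isolated points. If $b$ is left-dense, then $\tilde b=\eta(b)=b$. Otherwise
let $r=\rho(b)$. By \eqref{q}, $q(t)=\tilde q(t)$ whenever $\sigma(t)<r$. This
covers all of $\T\cap[a,r)$, except for $\rho(r)$ when $r$ is isolated. In
that case $\rho(r)$ is not isolated, by hypothesis, and the equality extends
to it by continuity. Integrating \eqref{sys}, we conclude that
$f^\Delta(r)=\tilde f^\Delta(r)=:p\ge0$. By \eqref{xigap}, both $h=b-r$ and
$h=\tilde b-r$ satisfy
$$
\frac{h}{f(r)\,(f(r)+ph)}=1-\xi(r).
$$
The left side is strictly increasing in $h>0$, so $b=\tilde b$.
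\end{proof}

\begin{remark}
The exception in Theorem~\ref{T3} cannot be removed. If the last three points
$l<r<b$ of $\T$ are isolated, the condition $y(b)=0$ is equivalent to
$$
y^\Delta(l)=\Bigl((r-l)(q(l)+\lambda)-\frac1{b-r}\Bigr)y(r).
$$
A change of $b$ can then be compensated by a change of $q(l)$, without
affecting either spectrum.
\end{remark}

Our last theorem shows that the second spectrum is needed, even if the
potential and the endpoints are known.

\begin{theorem}\label{T4}
Let $K\subset\R$ be infinite, compact and nowhere dense. There is a time scale
$\T$ with endpoints $0$ and $1$ such that $\T\setminus\{1\}$ is homeomorphic
to $K$ and, for $q=0$, the Dirichlet eigenvalues are $\lambda_k=10^{4k}$,
$k\ge1$.
\end{theorem}

\begin{proof}
The set $K$ has infinitely many gaps $I_1,I_2,\ldots$. For $x$ in the compact
product space $\Omega=[1/2,2]^{\mathbb N}$, put $h_j=100^{-j}x_j$ and
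$$
P_x(t)=\sum_jh_j\frac{|I_j\cap(-\infty,t]|}{|I_j|},\qquad
\T_x=P_x(K)\cup\{1\}.
$$
The function $P_x$ is continuous. It is strictly increasing on the convex hull
of $K$, because $K$ is nowhere dense. So $P_x(K)$ is homeomorphic to $K$. It
has endpoints $0$ and $\sum h_j\le2/99$, its gaps have lengths $h_j$, and its
measure is zero. The time scale $\T_x$ has one further gap, the last one, of
length at least $97/99$.

The endpoints of each gap depend continuously on $x$, and the tails of
$\sum h_j$ are uniformly small. Hence $d'\in L^1(0,1)$ depends continuously on
$x$. Let $\theta_x$ be the phase of $\T_x$. By Gronwall's inequality, the
functions
$$
F_k(x)=\theta_x(1;100^k)-k\pi
$$
are continuous on $\Omega$. We claim that
\begin{equation}\label{signs}
F_k(x)<0\ \text{ if }x_k=\tfrac12,\qquad F_k(x)>0\ \text{ if }x_k=2 .
\end{equation}

Fix $\omega=100^k$. The gaps with $j>k$ increase the phase by at most
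$2\omega\sum_{j>k}h_j\le4/99<0.05$ altogether. Call a gap \emph{long} if it
has index $j<k$ or is the last one. There are $k$ long gaps, and each has
$\omega(r-l)\ge50$. Suppose that a long gap satisfies
$|\theta(l)-n\pi|\le\pi/4$ for an integer $n$. Then Lemma~\ref{gap}(i) gives
$\phi\in(n\pi,n\pi+\pi/2)$, $\tan\phi\ge49$ and $\cot\theta(r)<-49$, so
\begin{equation}\label{long}
(n+1)\pi-0.05<\theta(r)<(n+1)\pi .
\end{equation}

Now let $(l,r)$ be the gap with index $k$, and let $n$ be the number of long
gaps to its left. By induction from \eqref{long}, $|\theta(l)-n\pi|<0.05$.
Lemma~\ref{gap}(i) gives $|\tan\phi-x_k|<0.06$ and
$\theta(r)\in(n\pi,(n+1)\pi)$. If $x_k=1/2$, then $\cot\theta(r)>1.28$, so
$\theta(r)$ is within $0.7$ of $n\pi$. If $x_k=2$, then
$\cot\theta(r)<-1.48$, so $\theta(r)$ is within $0.7$ of $(n+1)\pi$. Since
$0.7+0.05<\pi/4$, the estimate \eqref{long} applies in turn to the $k-n\ge1$
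remaining long gaps, the last of which ends at $1$. It gives
$\theta(1)<k\pi$ in the first case and $\theta(1)>(k+1)\pi-0.05$ in the
second. This proves \eqref{signs}.

By \eqref{signs} and the Poincar\'e-Miranda theorem \cite{Kulpa}, applied to
the first $N$ coordinates with the others fixed, $F_1,\ldots,F_N$ have a
common zero for every $N$. By compactness, all the $F_k$ have a common zero
$x\in\Omega$. Lemma~\ref{prufer} shows that $\lambda_k=100^{2k}$ on $\T_x$ for
every $k$.
\end{proof}

\begin{example}
Take for $K$ first the Cantor set and then $\{0\}\cup\{1/n:n\ge1\}$. We obtain
an uncountable and a countable time scale with the same endpoints and, for
$q=0$, the same Dirichlet spectrum. By Theorem~\ref{T3}, their mixed spectra
tell them apart.
\end{example}


\begin{thebibliography}{99}

\bibitem{ABOS}
R. P. Agarwal, M. Bohner, D. O'Regan\ and\ S. H. Saker,
Some dynamic Wirtinger-type inequalities and their applications,
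Pacific J. Math. {\bf 252} (2011), no.~1, 1--18.

\bibitem{ABW}
R. P. Agarwal, M. Bohner\ and\ P. J. Y. Wong,
Sturm-Liouville eigenvalue problems on time scales,
Appl. Math. Comput. {\bf 99} (1999), no.~2-3, 153--166.

\bibitem{AT}
R. Almeida\ and\ D. F. M. Torres,
Isoperimetric problems on time scales with nabla derivatives,
arXiv:0811.3650.

\bibitem{ADP1}
P. Amster, P. De N\'apoli\ and\ J. P. Pinasco,
Eigenvalue distribution of second-order dynamic equations on time scales
considered as fractals,
J. Math. Anal. Appl. {\bf 343} (2008), 573--584.

\bibitem{ADP2}
P. Amster, P. De N\'apoli\ and\ J. P. Pinasco,
Detailed asymptotic of eigenvalues on time scales,
J. Difference Equ. Appl. {\bf 15} (2009), 225--231.

\bibitem{Atkinson}
F. V. Atkinson,
{\it Discrete and continuous boundary problems},
Academic Press, New York, 1964.

\bibitem{BCC}
S. Bandyopadhyay, F. A. \c{C}etinkaya\ and\ T. Cuchta,
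Nonlinear elliptic Dirichlet boundary value problems on time scales,
arXiv:2602.10335.

\bibitem{BBW}
C. Bennewitz, M. Brown\ and\ R. Weikard,
{\it Spectral and scattering theory for ordinary differential equations.
Vol.~I: Sturm-Liouville equations}, Springer, Cham, 2020.

\bibitem{Bohner}
M. Bohner,
Calculus of variations on time scales,
Dynam. Systems Appl. {\bf 13} (2004), no.~3-4, 339--349.

\bibitem{BCR}
M. Bohner, S. Clark\ and\ J. Ridenhour,
Lyapunov inequalities for time scales,
J. Inequal. Appl. {\bf 7} (2002), no.~1, 61--77.

\bibitem{BP}
M. Bohner\ and\ A. Peterson,
{\it Dynamic equations on time scales},
Birkh\"auser, Boston, MA, 2001.

\bibitem{Borg}
G. Borg,
Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe,
Acta Math. {\bf 78} (1946), 1--96.

\bibitem{BKY}
S. A. Buterin, M. A. Kuznetsova\ and\ V. A. Yurko,
On inverse spectral problems for Sturm-Liouville differential operators on
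closed sets, arXiv:1909.13357.

\bibitem{CV}
A. Cabada\ and\ D. R. Vivero,
Expression of the Lebesgue $\Delta$-integral on time scales as a usual
Lebesgue integral; application to the calculus of $\Delta$-antiderivatives,
Math. Comput. Modelling {\bf 43} (2006), 194--207.

\bibitem{DM}
H. Dym\ and\ H. P. McKean,
{\it Gaussian processes, function theory, and the inverse spectral problem},
Academic Press, New York, 1976.

\bibitem{ET}
J. Eckhardt\ and\ G. Teschl,
Sturm-Liouville operators on time scales,
J. Difference Equ. Appl. {\bf 18} (2012), 1875--1887.

\bibitem{FT}
R. A. C. Ferreira\ and\ D. F. M. Torres,
Isoperimetric problems of the calculus of variations on time scales,
arXiv:0805.0278.

\bibitem{Hilger}
S. Hilger,
Analysis on measure chains---a unified approach to continuous and discrete
calculus, Results Math. {\bf 18} (1990), no.~1-2, 18--56.

\bibitem{Hilscher}
R. Hilscher,
A time scales version of a Wirtinger-type inequality and applications,
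J. Comput. Appl. Math. {\bf 141} (2002), 219--226.

\bibitem{Hurwitz}
A. Hurwitz,
Sur le probl\`eme des isop\'erim\`etres,
C. R. Acad. Sci. Paris {\bf 132} (1901), 401--403.

\bibitem{KK}
I. S. Kac\ and\ M. G. Krein,
On the spectral functions of the string,
Amer. Math. Soc. Transl. (2) {\bf 103} (1974), 19--102.

\bibitem{KN}
M. Kesseb\"ohmer\ and\ A. Niemann,
Spectral dimensions of Kre\u{\i}n-Feller operators and $L^q$-spectra,
Adv. Math. {\bf 399} (2022), 108253.

\bibitem{Kong}
Q. Kong,
Sturm-Liouville problems on time scales with separated boundary conditions,
Results Math. {\bf 52} (2008), 111--121.

\bibitem{Krein}
M. G. Krein,
On certain problems on the maximum and minimum of characteristic values and on
the Lyapunov zones of stability,
Amer. Math. Soc. Transl. (2) {\bf 1} (1955), 163--187.

\bibitem{Kulpa}
W. Kulpa,
The Poincar\'e-Miranda theorem,
Amer. Math. Monthly {\bf 104} (1997), no.~6, 545--550.

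\bibitem{Kuz1}
M. A. Kuznetsova,
A uniqueness theorem on inverse spectral problems for the Sturm-Liouville
differential operators on time scales, arXiv:1910.00809.

\bibitem{Kuz2}
M. A. Kuznetsova,
On recovering the Sturm-Liouville differential operators on time scales,
arXiv:2009.04926.

\bibitem{LP}
M. L. Lapidus\ and\ C. Pomerance,
The Riemann zeta-function and the one-dimensional Weyl-Berry conjecture for
fractal drums, Proc. London Math. Soc. (3) {\bf 66} (1993), 41--69.

\bibitem{MT}
A. B. Malinowska\ and\ D. F. M. Torres,
Delta-nabla isoperimetric problems, arXiv:1010.2956.

\bibitem{Ozkan}
A. S. Ozkan,
Ambarzumyan type theorems on a time scale, arXiv:1702.07298.

\bibitem{Yurko}
V. A. Yurko,
Inverse problems for Sturm-Liouville differential operators on closed sets,
Tamkang J. Math. {\bf 50} (2019), no.~3, 199--206.

\end{thebibliography}

\end{document}
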